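\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\K{{\sf K}}
\def\cP{{\mathcal P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{A Universal Jump in Phase Synchronization on the Planar Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase synchronization asks for angles $(\theta_x)_{x\in\Z^2}$, given their differences across edges corrupted by noise and reduced modulo $2\pi$. In the plane, weak recovery is known to fail at every noise level. We show that the problem nevertheless has a discontinuous phase transition, governed by a constant that does not depend on the noise distribution.

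Let $\K$ be the Fisher information per site about a slow twist of the boundary angles. We prove that, for every symmetric noise with a positive $C^2$ density, either $\K=0$ or $\K\ge 8/\pi$. In the first case posterior correlations decay exponentially. In the second, the influence of the boundary decays no faster than a power of the distance. In particular, the XY model with Gaussian random phase shifts of variance at least $\pi/8$ has exponentially decaying mean correlations at every temperature, as predicted in the physics literature. We also prove that $\pi/8$ is the exact threshold in the limit of dilute vortices, by constructing a multi-scale decoder that works all the way up to it.
\end{abstract}

\section{Introduction}

In planar phase synchronization, each vertex $x\in\Z^2$ carries an unknown angle $\theta_x$, and these are independent and uniform on $\R/2\pi\Z$. For each edge $e=(x,y)$ with $y-x\in\{e_1,e_2\}$ we observe
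\begin{equation}\label{eq:model}
Y_e=\theta_y-\theta_x+Z_e \mod 2\pi ,
\end{equation}
where the $Z_e$ are i.i.d.\ real random variables. Summing the observations around a plaquette $P$ gives the circulation $\curl Z(P)$ of the noise, but only modulo $2\pi$. Guessing the missing integer wrongly inserts a \emph{vortex} in the estimate. Two examples should be kept in mind.

\begin{example}\label{ex:vm}
The noise modulo $2\pi$ has density proportional to $e^{\beta\cos z}$. The posterior is then the XY model on the Nishimori line \cite{ON,GS}.
\end{example}

\begin{example}\label{ex:gauss}
The noise is ${\sf N}(0,\sigma^2)$. Here it is natural to let a second parameter $p\in(0,1]$ control the supply of vortices. Each plaquette is independently \emph{hidden} with probability $p$, and on the other plaquettes the real number $\curl Z(P)$ is disclosed. The case $p=1$ is \eqref{eq:model}, and $p\to0$ is the limit of dilute vortices.
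\end{example}

Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} proved that $\theta_y-\theta_x$ cannot be estimated better than by guessing as $|x-y|\to\infty$, however weak the noise. Their argument uses smooth deformations of $\theta$, and so does not distinguish angles from real numbers. For real unknowns and Gaussian noise, the error has variance $(\sigma^2/\pi)\log|x-y|$, so information about the angle decays like a small power of the distance. This raises the following question:
\begin{quote}
\emph{At what noise level does the reduction modulo $2\pi$ turn this slow loss of information into an exponential one?}
\end{quote}

\noindent\emph{Disordered XY models.} Physicists have a precise answer. Rubinstein, Shraiman and Nelson \cite{RSN} predicted that random phase shifts of variance above $\pi/8$ destroy the power-law phase of the XY model. The low-temperature part of their phase diagram was corrected in \cite{NSKL,CF}, where $\pi/8$ emerges as the critical disorder when vortices are dilute. See \cite{CLD} for the connection with branching random walks and \cite{APV} for simulations. These arguments are not rigorous.

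\smallskip\noindent\emph{The model without disorder.} There the power-law phase was established in \cite{FS}; see also \cite{vEL}, and \cite{MK} for the dilute Coulomb gas up to its threshold. Nelson and Kosterlitz \cite{NK} predicted that the stiffness jumps from $2/\pi$ to $0$. Chayes \cite{Ch} proved a discontinuity, and a proof that the critical exponent is $1/4$ has recently been posted \cite{OAI}. The correlation inequalities and positive graphical representations behind \cite{Ch,vEL} are not available once the phases are random.

\smallskip\noindent\emph{Rigorous work with disorder.} Garban and Spencer \cite{GS} derived long range order on the Nishimori line in dimension $d\ge3$ from \cite{AMMSS}. Garban and Sep\'ulveda \cite{GSe} found a transition in the related problem of reconstructing a free field from its fractional part. In our setting, exponential decay at high noise follows from information percolation \cite{AMMSS,AB,PW} or by comparison with the pure model \cite{MMP}. Neither method sees the constant $\pi/8$.

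\smallskip
Our results concern the \emph{stiffness} $\K$, which is the Fisher information per site about a uniform twist.
\begin{description}
\item[A universal gap.] Whatever the noise distribution, $\K$ never lies in $(0,8/\pi)$.
\item[Two phases.] If $\K=0$, correlations decay exponentially. This is the case as soon as the Fisher information of one edge is below $8/\pi$. If $\K>0$, the boundary has polynomially large influence.
\item[The exact threshold.] In Example \ref{ex:gauss} the stiffness jumps to zero at some $\sigma_c(p)>0$. We have $\sigma_c(p)^2\le\pi/8$ for all $p$, and $\sigma_c(p)^2\to\pi/8$ as $p\to0$.
\end{description}

Section \ref{sec:results} states the results. Section \ref{sec:bayes} collects properties of the posterior and draws the consequences for XY models. Section \ref{sec:toy} explains the constant through a toy computation. Sections \ref{sec:gap} and \ref{sec:decoder} prove the gap and its optimality, and the description of the two phases is proved in the appendix.

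\medskip\noindent{\bf Notations.} Functions on edges change sign with the orientation, and $\<\cdot,\cdot\>$ is the $\ell^2$ product. A path is identified with the unit flow along it, and a plaquette with its center. For a function $\psi$ on plaquettes, $\nabla^\perp\psi$ is defined by $\<\nabla^\perp\psi,a\>=\<\psi,\curl a\>$. Constants $c,C$ may change from line to line, and a subscript $\ell$ indicates dependence on $\ell$.

\section{Main results}\label{sec:results}

We assume throughout that $Z_e$ has density $e^{-V}$, where $V$ is even and $C^2$, with $V''$ bounded. This covers every even, positive, $C^2$ density $q$ on the circle, since $q(z)e^{-z^2}/\sum_n e^{-(z+2\pi n)^2}$ is a lift of this form. We allow any $p\in(0,1]$, as in Example \ref{ex:gauss}. For $n\ge1$ let
\[
C_n(x,y)=\E\,\big|\E\{e^{in(\theta_y-\theta_x)}\mid\text{observations}\}\big|^2 .
\]

The \emph{plaquette data} of an edge function $a$ consist of the set of hidden plaquettes, the values of $\curl a$ modulo $2\pi$ on these, and the values of $\curl a$ on the others. Let $\cP$ be the $\sigma$-field generated by the plaquette data of $Z$.

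A \emph{cell} is a square $Q=x+[0,\ell]^2$. It owns the set $E(Q)$ of edges that start in $x+[0,\ell)^2$. Its \emph{data} $\xi_Q$ are the values of $Z$ on its bottom and left sides, together with the plaquette data of $Z1_{E(Q)}$ in $Q$. This is what one learns about the noise in $Q$ when the boundary angles are known. Let $J_e=V'(Z_e)$ be the score of an edge, and define $J_Q\in\R^2$ by
\[
J_{Q,i}=\E\Big\{\sum_{e\in E(Q),\ e\parallel e_i}J_e\ \Big|\ \xi_Q\Big\}.
\]
This is the score of $\xi_Q$ for adding a constant to the noise on all edges of direction $e_i$, that is, for twisting the boundary angles at a constant rate.

\begin{definition}
Let $\K_\ell=\ell^{-2}\Var(J_{Q,1})$. The \emph{stiffness} is $\K=\lim_{\ell\to\infty}\K_\ell$.
\end{definition}

The limit exists and equals $\inf_\ell \K_\ell$ (see Section \ref{sec:bayes}). Our first result is that an interval of values is forbidden.

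\begin{theorem}\label{thm:gap}
For every $V$ and every $p\in(0,1]$, either $\K=0$ or $\K\ge8/\pi$.
\end{theorem}

The two alternatives behave differently at large distances. Write $Z_{\partial L}$ for the noise on the boundary of $[-L,L]^2$.

\begin{theorem}\label{thm:phases}
\begin{enumerate}
\item If $\K=0$, then for each $n\ge 1$ there are $c,C>0$ with $C_n(x,y)\le Ce^{-c|x-y|}$ for all $x,y$.
\item If $\K>0$, then for $e=(0,e_1)$, an absolute constant $c>0$ and all $L\ge2$,
\[
\E\,\big|\E\{J_e\mid\cP,Z_{\partial L}\}-\E\{J_e\mid\cP\}\big|^2\ge cL^{-4}.
\]
\end{enumerate}
\end{theorem}

The next theorem shows that the stiff phase exists, and that the constant in Theorem \ref{thm:gap} cannot be increased.

\begin{theorem}\label{thm:sharp}
Consider Example \ref{ex:gauss} and fix $\delta>0$. Assume either that $\sigma^2<\pi/8$ and $p\le p_0(\sigma,\delta)$, or that $\sigma\le\sigma_0(\delta)$ and $p$ is arbitrary, for suitable $p_0,\sigma_0>0$. Then $1-\delta\le\sigma^2\K\le1$, and for all $x\ne y$,
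\[
c\,|x-y|^{-\sigma^2/\pi-\delta}\le C_1(x,y)\le C\,|x-y|^{-\sigma^2/\pi}.
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
In Example \ref{ex:gauss} there is $\sigma_c(p)>0$ such that $\K\ge8/\pi$ for $\sigma\le\sigma_c(p)$, while for $\sigma>\sigma_c(p)$ we have $\K=0$ and exponential decay. Moreover $\sigma_c(p)^2\le\pi/8$, and $\lim_{p\to0}\sigma_c(p)^2=\pi/8$.
\end{corollary}

Two further predictions are not proved here. One is that $\K$ equals $8/\pi$ at $\sigma_c(p)$ for each fixed $p$; we obtain this only as $p\to0$. The other is that $C_1$ has a polynomial lower bound in the whole range $\sigma\le\sigma_c(p)$.

\section{Bayesian posterior and connection to statistical physics}\label{sec:bayes}

Since $\theta$ is uniform, the observations determine $\cP$ and are independent of $Z$ given $\cP$. Hence, for any path $\gamma$ from $x$ to $y$,
\begin{equation}\label{eq:noiseonly}
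C_n(x,y)=\E\,\big|\E\{e^{in\<\gamma,Z\>}\mid\cP\}\big|^2 ,
\end{equation}
and from now on we work with the noise alone.

Non-overlapping cells have independent data. If cells tile a larger cell $\Lambda$, their data determine $\xi_\Lambda$. If they tile the plane, their data determine $\cP$. Tiling a cell of side $L$ by cells of sides $\ell$ and $1$ gives $\K_L\le\K_\ell+O_\ell(1/L)$, so $\K_\ell$ converges to its infimum. The edges on the bottom and left sides contribute to $J_Q$ independently of the others, whose contribution has the symmetries of the square. Therefore $J_Q$ has covariance $\ell^2\K_\ell I_2$.

We have $\K\le\K_1=\E J_e^2$. If $p=1$, interior edges are only seen modulo $2\pi$, and so
\begin{equation}\label{eq:fisher}
\K\le I(q):=\int_0^{2\pi}\frac{q'(z)^2}{q(z)}\,dz ,
\end{equation}
where $q$ is the density of the noise on the circle. In physics language, $\K$ is the quenched helicity modulus divided by the temperature.

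\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Adding independent noise commutes with twisting and cannot increase Fisher information, so $\K$ is non-increasing in $\sigma$. It is upper semicontinuous, as an infimum of continuous functions. The claims follow from $\K\le\sigma^{-2}$ and the three theorems.
\end{proof}

The results extend off the Nishimori line. For a finite box and a temperature $T>0$, let $\<\cdot\>_{T,Z}$ denote the Gibbs average with weight $\exp\{T^{-1}\sum_{e=(x,y)}\cos(\phi_y-\phi_x-Z_e)\}$ and free boundary conditions.

\begin{corollary}\label{cor:xy}
If $I(q)<8/\pi$, then $|\E\<e^{i(\phi_y-\phi_x)}\>_{T,Z}|\le Ce^{-c|x-y|}$, uniformly in the box and in $T$. This applies to Gaussian phase shifts of variance $\sigma^2\ge\pi/8$.
\end{corollary}

\begin{proof}
By a change of variables, the Gibbs average is $e^{i\<\gamma,Z\>}$ times a function of $\curl Z$ modulo $2\pi$ of modulus at most one. Its mean is thus bounded by $C_1(x,y)^{1/2}$, computed with $p=1$. Now use \eqref{eq:fisher} and Theorems \ref{thm:gap} and \ref{thm:phases}. For Gaussian shifts, $I(q)<\sigma^{-2}$.
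\end{proof}

In Example \ref{ex:vm}, $I(q)=\beta I_1(\beta)/I_0(\beta)$ in terms of Bessel functions. We obtain exponential decay for all $\beta\le3.1$, in particular for $1/\beta\ge0.323$. Simulations place the transition near $1/\beta=0.31$ \cite{APV}.

\subsection*{Likelihood of a vortex}

For a deterministic edge function $a$, the data of $Z+a$ in a cell are a function of $\xi_Q$, which we denote by $\xi_Q+a$. Their density with respect to the law of $\xi_Q$ is
\[
L_{a,Q}=\E\Big\{\exp\sum_{e\in E(Q)}\big(V(Z_e)-V(Z_e-a_e)\big)\ \Big|\ \xi_Q\Big\}.
\]
The exponent is $\<a,J\>+O(|a|^2)$, with sums restricted to $E(Q)$. In particular $J_e$ has all exponential moments. Put $S=\E\{\<a,J\>\mid\xi_Q\}$. For bounded $a$ we get $L_{a,Q}=1+S+O_\ell(|a|^2)$ in every $L^r$, $r<\infty$, and Jensen's inequality gives $\log L_{a,Q}\ge S-C|a|^2$. Since $1+s\log L\le L^s\le1+s(L-1)$ for $0<s\le 1$, it follows that $L_{a,Q}^s=1+sS+O_\ell(|a|^2)$ in every $L^r$.

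We use this as follows. Tile a cell $\Lambda$ of side $N\ell$ by $N^2$ cells of side $\ell$, and rescale $\Lambda$ to the unit square. Fix one plaquette in each small cell, and call it a \emph{site}. Let $\alpha$ be a $1$-form that is smooth away from one or two sites, with $|\alpha|\le C/r$ and $|\nabla\alpha|\le C/r^2$ at distance $r$ from them. Put $a_e=\int_e\alpha$. Define a probability density $\rho=\prod_Q\rho_Q$ with respect to the law of $\xi=(\xi_Q)_Q$ by
\begin{equation}\label{eq:rho}
\rho_Q\ \propto\ L_{a,Q}^s\,1\{\text{any singular site in $Q$ is hidden}\},\qquad \E\rho_Q=1.
\end{equation}
Let $d(Q)$ be $1+N$ times the distance from the site of $Q$ to the singular sites. Let $\alpha(Q)$ be the value of $\alpha$ at the site of $Q$, or zero if that site is singular. Then, in every $L^r$,
\begin{equation}\label{eq:expand}
\rho_Q=1+\frac{s}{N\ell}\,\alpha(Q)\cdot J_Q+O_\ell\big(d(Q)^{-2}\big).
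\end{equation}
In particular, two densities $\rho,\tilde\rho$ of this kind satisfy
\begin{equation}\label{eq:overlap}
\log\E\rho_Q\tilde\rho_Q\le\Big(\frac{C\sqrt{\K_\ell}}{d(Q)}+\frac{C_\ell}{d(Q)^2}\Big)\Big(\frac{C\sqrt{\K_\ell}}{\tilde d(Q)}+\frac{C_\ell}{\tilde d(Q)^2}\Big).
\end{equation}

\section{A toy example}\label{sec:toy}

This section is heuristic and is not used in the proofs. Take Gaussian noise in a box of side $L$, and let $a$ be the gradient of the angle around a plaquette, so that $|a|^2\approx2\pi\log L$. The noises $Z$ and $Z-a$ explain the observations equally well. The second is more likely when $\<a,Z\>>|a|^2/2$, an event of probability about $L^{-\pi/(4\sigma^2)}$. There are $L^2$ plaquettes, so false vortices should appear when $\sigma^2>\pi/8$. This is the argument of \cite{NSKL,CF}.

The computation ignores all other vortices, which screen the one under consideration. We deal with this by passing to cells so large that screening has almost stopped, in the sense that $\K_\ell$ is close to $\K$. If $0<\K<8/\pi$, we then exhibit a further amount of screening that does not depend on $\ell$, which is a contradiction. The relevant configurations lie halfway between $0$ and $a$, which explains the exponent $s=1/2$ below.

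\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

Suppose that $0<\K<\kappa<8/\pi$. We only consider $\ell$ with $\K_\ell\le\kappa$. Constants without a subscript may depend on $\kappa$, but not on $\ell$ or $N$.

In the unit square, let $z$ and $z'$ be independent uniform sites in the discs of radius $1/100$ about $(1/3,1/2)$ and $(2/3,1/2)$. Write ${\bf z}=(z,z')$. Fix a smooth $\chi$ that equals one on $[1/8,7/8]^2$ and vanishes near the boundary. In the complex coordinate $w$, put
\[
\alpha=d\Big(\chi(w)\,{\rm Arg}\,\frac{w-z}{w-z'}\Big).
\]
The principal argument jumps by $2\pi$ across the segment $[z,z']$, and $\alpha$ extends smoothly across the interior of that segment. Thus $a$ vanishes near $\partial\Lambda$, and $\curl a=2\pi(1_z-1_{z'})$. Integrating along vertical lines gives
\begin{equation}\label{eq:dipole}
\int\alpha_2=\pm2\pi(z_1'-z_1),
\end{equation}
with a sign that does not depend on ${\bf z}$.

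Let $\rho^\pm_{\bf z}$ be the density \eqref{eq:rho} for the form $\pm\alpha$ and $s=1/2$, and let $\nu^\pm_{\bf z}$ be the corresponding law of $\xi$. Let $\bar\rho^\pm$ and $\bar\nu^\pm$ be their averages over ${\bf z}$.

\begin{lemma}\label{lem:couple}
If $\xi$ has law $\nu^+_{\bf z}$, then $\xi-a$ has law $\nu_{\bf z}^-$, and both determine the same $\xi_\Lambda$.
\end{lemma}

\begin{proof}
Let $\prob_b$ denote the law of the data of $Z+b$. Translation by $-a$ maps $\prob_0$ to $\prob_{-a}$ and $\prob_a$ to $\prob_0$. It therefore maps the geometric mean of $\prob_0,\prob_a$ to that of $\prob_{-a},\prob_0$. It does not change which plaquettes are hidden. Since $z$ and $z'$ are hidden, it does not change $\xi_\Lambda$.
\end{proof}

Each $\nu^\pm_{\bf z}$ becomes singular with respect to the true law as $N\to\infty$, but their averages do not. The proof follows the rooted measure method for subcritical multiplicative chaos \cite{Ka,Be}. What matters to us is that the bound is uniform in $\ell$.

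\begin{lemma}\label{lem:ui}
For every $\delta>0$ there is $M$, independent of $\ell$, such that $\limsup_{N\to\infty}\bar\nu^\pm(\bar\rho^\pm>M)\le\delta$.
\end{lemma}

\begin{proof}
We drop the sign, fix ${\bf z}$, and work under $\nu_{\bf z}$, for which the cells are independent. For dyadic $r,r'\in[1/N,1/32]$, call a cell \emph{inner} if its site is within $2r$ of $z$ or within $2r'$ of $z'$, and \emph{outer} otherwise. Any product density factors accordingly as $\rho^{\rm in}\rho^{\rm out}$.

By \eqref{eq:expand}, the mean of $\log\rho_{{\bf z},Q}$ under $\nu_{\bf z}$ is
\[
\E\rho_{{\bf z},Q}\log\rho_{{\bf z},Q}=\frac{\K_\ell}{8N^2}|\alpha(Q)|^2+O_\ell(d(Q)^{-3}),
\]
and its variance is twice the main term, up to an error of the same form. Near $z$ we have $|\alpha|^2=|w-z|^{-2}+O(|w-z|^{-1})$, and similarly near $z'$. So the cells at distance between $2^{-j}$ and $2^{-j+1}$ from either point contribute to $\log\rho_{\bf z}$ a term with
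\[
\text{mean}\le\frac{\pi\kappa}4\log2+C2^{-j}+C_\ell\frac{2^j}N,\qquad\text{variance}\le C+C_\ell\frac{2^j}N .
\]
The cells far from both points contribute a term of bounded mean and variance.

Fix $\lambda\in(\pi\kappa/4,2)$; this is where $\kappa<8/\pi$ is used. The terms with $C_\ell$, summed over $2^{-j}\ge r$, give $C_\ell/(Nr)$. This is $o(\log(1/r))$ as $N\to\infty$, uniformly in $r\ge1/N$. By Kolmogorov's inequality on dyadic blocks of indices $j$, there is $A=A(\delta)$ such that, for large $N$, the event
\[
G=\{\rho_{\bf z}^{\rm out}\le A(rr')^{-\lambda}\text{ for all }r,r'\}
\]
has $\nu_{\bf z}(G)\ge1-\delta/2$.

Given another pair ${\bf y}=(y,y')$, take the smallest $r,r'$ as above with $r\ge|y-z|$ and $r'\ge|y'-z'|$. Keep only the constraint in $G$ for these values, which concerns the outer cells. Since $\E\rho_{\bf y}^{\rm out}=1$,
\[
\E[\rho_{\bf z}\rho_{\bf y};G]\le A(rr')^{-\lambda}\,\E[\rho_{\bf z}^{\rm in}\rho_{\bf y}^{\rm in}].
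\]
The sum of \eqref{eq:overlap} over the inner cells near $z$ is at most $C+C_\ell\log(2Nr)/(Nr)$, and likewise near $z'$. So the last expectation is always at most $C_\ell$, and it is at most $C$ when $r,r'\ge N^{-1/2}$ and $N$ is large. As $\lambda<2$, averaging over ${\bf y}$ gives
\[
\E[\rho_{\bf z}\bar\rho;G]\le CA+C_\ell AN^{-(2-\lambda)/2}.
\]
Markov's inequality under $\nu_{\bf z}$, followed by averaging over ${\bf z}$, completes the proof.
\end{proof}

We can now prove the theorem. Put
\[
F=\frac1{N\ell}\sum_QJ_{Q,2},\qquad\tilde F=\E\{F\mid\xi_\Lambda\}=\frac1{N\ell}J_{\Lambda,2}.
\]
By orthogonality,
\begin{equation}\label{eq:pyth}
\E(F-\tilde F)^2=\K_\ell-\K_{N\ell}\le\K_\ell-\K .
\end{equation}
By \eqref{eq:expand}, under $\nu_{\bf z}^\pm$ the variable $F$ has mean $\pm\frac12\K_\ell\int\alpha_2+o(1)$ and variance $\K_\ell+o(1)$ as $N\to\infty$.

Draw ${\bf z}$, then $\xi\sim\nu^+_{\bf z}$, and let $\Delta=F(\xi)-F(\xi-a)$. By Lemma \ref{lem:couple} and \eqref{eq:dipole}, $|\E\Delta|\ge\K$ and $\E\Delta^2\le C$ for large $N$. The Paley--Zygmund inequality gives
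\[
\prob(|\Delta|\ge\K/2)\ge4\delta ,
\]
for some $\delta>0$ that does not depend on $\ell$.

On the other hand $\tilde F(\xi)=\tilde F(\xi-a)$. So $|\Delta|\ge\K/2$ forces $|F-\tilde F|\ge\K/4$ at $\xi$ or at $\xi-a$, whose laws are $\bar\nu^+$ and $\bar\nu^-$. Letting $N\to\infty$ and using Lemma \ref{lem:ui} and \eqref{eq:pyth}, we get
\[
4\delta\le2\delta+32M(\K_\ell-\K)/\K^2 .
\]
This is false for large $\ell$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:decoder}

We remove false vortices scale by scale, in the spirit of \cite{Ga} and \cite[Section 6]{AMMSS}. Near the threshold, a test that uses one scale cannot locate a vortex reliably. Our decoder therefore accumulates evidence over all smaller scales.

Let $X=Z/2\pi$. On a hidden plaquette let $B(P)\in(-1/2,1/2]$ be congruent to $\curl X(P)$ modulo one, and elsewhere let $B(P)=\curl X(P)$. Then $B$ is $\cP$-measurable and
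\[
B=\curl X+v^*
\]
for an integer field $v^*$. For $n\ge1$,
\[
\prob(|v^*(P)|\ge n)\le p\,e^{-(2n-1)^2\pi^2/(8\sigma^2)}\le\eps_0^n,
\]
where $\eps_0$ is the least number for which the last inequality always holds. We have $\eps_0\le e^{-\pi^2/(8\sigma^2)}$, and $\eps_0\to0$ as $p\to0$.

Fix $\eta\in(0,1/5)$ with $16\sigma^2/\pi\le2-10\eta$, and set
\[
H=\lceil2\cdot10^6/\eta\rceil,\qquad A=10H,\qquad R=2^{40H^2}.
\]
Constants in this section depend only on $\eta$, and $\eps_0$ is small in terms of $\eta$ and $\delta$. Let $\ell_0=1$ and $\ell_{k+1}=M_k\ell_k$. Here $M_0$ is the largest power of two below $\eps_0^{-1/4}$, and for $k\ge1$, $M_k$ is the largest power of two below $\ell_k^{\eta/10}$. Partition the plaquettes into nested \emph{$k$-boxes} of side $\ell_k$. For a box $W$, let $nW$ be the concentric box $n$ times as wide.

\subsection*{The decoder}

Fix $B$. A \emph{hypothesis} is any integer field $v$ on the plaquettes, thought of as a candidate for $v^*$. We construct integer corrections $D_k$, which depend on $B$ alone. For every hypothesis we also construct integer residuals $v_k$, with $v_0=v$, and integer edge functions $w_k$, such that
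\begin{equation}\label{eq:step}
v_k-D_k=v_{k+1}+\curl w_k,\qquad\sum_{e\in W}|w_k(e)|\le\mu_k:=CA^k\ell_k\quad\text{for each $(k+1)$-box }W.
\end{equation}
Put $b_k=B-D_0-\dots-D_{k-1}-v_k$. For the true hypothesis, and for any two hypotheses $v,v'$ respectively,
\begin{equation}\label{eq:bk}
b_k^*=\curl(X+w_0^*+\dots+w^*_{k-1}),\qquad b_k-b_k'=v_k'-v_k .
\end{equation}

For a $k$-box $Q$ let $N_k(Q)=\lceil A^{-k}\sum_Q|v_k|\rceil$. The \emph{$k$-load} of a set is the sum of $N_k(Q)$ over the $k$-boxes that meet it.

The evidence for a vortex at a plaquette $z$ is measured as follows. Let $\mathcal I_j$ be the family of sets obtained by omitting at most $100H^2$ of the powers of two in $[2^8\ell_j,\ell_{j+1}]$. For $I\in\mathcal I_j$ put
\[
g_{I,z}(P)=\sum_{t\in I}\min\Big\{\log2,\ \log_+\frac{2t}{|P-z|}\Big\}.
\]
Let $s_j^\pm(z)$ be $\max_{I\in\mathcal I_j}\pm\<g_{I,z},b_j\>$, truncated to the interval $[0,\log M_j]$. Call level $j$ \emph{crowded at $z$} if the disc of radius $3R\ell_{j+1}$ about $z$ has $j$-load larger than $H$. Define
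\[
S_k^\pm(z;v)=\sum_{j<k}s_j^\pm(z)+\max\{\log\ell_{j+1}:\ j<k,\text{ level $j$ is crowded at }z\},
\]
with $\max\emptyset=0$. For $k\ge1$, a hypothesis is \emph{admissible} at a $(k+1)$-box $W$ if the $k$-load of $9W$ is at most $H$, and
\[
S_k^\pm(z;v)<\tfrac12(1-\eta)\log\ell_k\qquad\text{for all }z\in9W.
\]

\begin{lemma}\label{lem:neutral}
Suppose that \eqref{eq:step} holds at levels below $k$, and that $v,v'$ are admissible at a $(k+1)$-box $W$. Let $\mathcal C\subset7W$ be at distance more than $R\ell_k$ from $\supp(v_k'-v_k)\setminus\mathcal C$. Then $\sum_{\mathcal C}(v_k'-v_k)=0$.
\end{lemma}

\begin{proof}
Put $u_j=v_j'-v_j$. Call $(z,s)$ a \emph{charged disc at level $j$} if $\ell_j\le s\le R\ell_j$, if $u_j$ vanishes on $\{s\le|P-z|\le2s\}$, and if $\sum_{|P-z|<s}u_j\ge1$.

We use the following observation twice. Take at most $2H$ $j$-boxes and mark a plaquette in each. Call a power of two $t\ge2^8\ell_j$ \emph{regular} if no distance between marks lies in $[t/100,100t]$. At most $28H^2$ scales are irregular, so the first regular one is at most $R\ell_j$. At a regular scale, being within $t/100$ is an equivalence relation on the marks. The boxes of a class lie within $t/10$ of any of its marks, and the other boxes lie beyond $10t$. The classes at different regular scales are nested.

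\smallskip\noindent{\bf 1.} Let $(z_{j+1},s)$ be a charged disc at level $j+1$, and suppose that level $j$ is not crowded at $z_{j+1}$ for either hypothesis. Within distance $3s$ of $z_{j+1}$, $u_j$ is supported on at most $2H$ $j$-boxes. The circles about $z_{j+1}$ that pass within $s/(10H)$ of these boxes account for less than half of the radii in $[s,2s]$. Those that separate two plaquettes across an edge of $\supp w_j\cup\supp w_j'$ account for radii of total length at most $C\mu_j<s/10$. Choose a circle of neither kind. Since $u_j-u_{j+1}=\curl(w_j'-w_j)$, the sum of $u_j$ inside it is at least one.

Apply the observation to the boxes inside the circle, at the regular scales $t\le\ell_{j+1}/(1000H)$. Going down through these scales, choose nested classes with positive total charge. Let $z_j$ be a mark of the last class. It is the center of a charged disc at level $j$, and $|z_j-z_{j+1}|\le2R\ell_{j+1}$.

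Let $I$ consist of those regular scales which are at least $6R\ell_j$; then $I\in\mathcal I_j$. If $|z-z_j|\le3R\ell_j$ and $t\in I$, the term of $g_{I,z}$ indexed by $t$ equals $\log2$ on the class chosen at scale $t$, and vanishes on the rest of $\supp u_j$. Thus $\<g_{I,z},u_j\>\ge|I|\log2\ge(1-\eta)\log M_j$. By \eqref{eq:bk},
\begin{equation}\label{eq:gain}
s_j^+(z;v)+s_j^-(z;v')\ge(1-\eta)\log M_j .
\end{equation}

\smallskip\noindent{\bf 2.} Start from a charged disc at level $k$. Repeat step 1 until level $0$ is reached or a crowded level stops the descent. Let $z$ be the last center found. It is within $3R\ell_j$ of each earlier center $z_j$, so \eqref{eq:gain} holds at every level that was passed. If level $j$ stopped the descent, one of the hypotheses receives a term of at least $\log\ell_{j+1}$ in its score. In both cases
\[
S_k^+(z;v)+S_k^-(z;v')\ge(1-\eta)\log\ell_k .
\]
So admissibility excludes a charged disc at level $k$ with center in $8W$. The same holds with $v$ and $v'$ exchanged.

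\smallskip\noindent{\bf 3.} Apply the observation to the $k$-boxes that carry $u_k$ in $9W$, at the first regular scale. By step 2, each class that meets $7W$ has total charge zero. By the separation assumption, $\mathcal C$ contains all or none of the support of $u_k$ in each class.
\end{proof}

We now carry out the construction. Let $D_0=0$, $w_0=0$ and $v_1=v_0$. For $k\ge1$ proceed as follows. By an \emph{$r$-component} of a set we mean a connected component when points within distance $r$ are joined.
\begin{enumerate}
\item For each $(k+1)$-box $W$ at which some hypothesis is admissible, choose such a hypothesis $v^W$ minimizing $\sum_{9W}|v_k^W|$. To break ties, multiply $v_k^W|_{9W}$ by the sign of $B$ at the first plaquette of $W$, and use a fixed enumeration of the integer fields on $9W$.
\item Let $U=\bigcup_W(\supp v^W_k\cap5W)$ and $R'=(H+1)(R+2)$. The load bound implies that the $R'\ell_k$-components of $U$ have diameter at most $C\ell_k$. Such a component is \emph{owned} by the box $W$ that contains its lexicographically first point. Set $D_k=v_k^W$ on it, and set $D_k=0$ outside $U$.
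\item Given a hypothesis $v$, call an $R\ell_k$-component $\mathcal C$ of $U\cup\supp v_k$ \emph{erased} if $v$ is admissible at every $(k+1)$-box within distance $\ell_{k+1}$ of $\mathcal C$. Set $v_{k+1}=0$ on the erased components, and $v_{k+1}=v_k-D_k$ elsewhere.
\end{enumerate}

It remains to define $w_k$. An erased component $\mathcal C$ meets at most $H$ boxes that carry $v_k$. Hence it has diameter at most $C\ell_k$ and meets at most one $R'\ell_k$-component of $U$. Let $W$ be the owner of the latter, or any box meeting $\mathcal C$ if there is none. Near $\mathcal C$ the set $U$ contains $\supp v_k^W$. Therefore $D_k=v_k^W$ on $\mathcal C$, and Lemma \ref{lem:neutral} gives $\sum_{\mathcal C}(v_k-D_k)=0$. Route these charges to the first point of $\mathcal C$ along fixed shortest dual paths, and let $w_k$ be the sum over all erased components. This gives \eqref{eq:step}.

Two properties follow by induction. The values of $v_k$, $w_{k-1}$ and $D_{k-1}$ at a point depend only on $(B,v)$ within distance $40\ell_k$. Also, almost surely all of them change sign with $(B,v)$. In particular, $w^*_k$ has mean zero.

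\subsection*{Analysis for the true hypothesis}

From now on $v=v^*$, and we drop the stars. Let $\tau=\sum_{k\ge1}\mu_k/\ell_{k+1}$, so that $\tau\le C\eps_0^{\eta/40}$. Write $\|\zeta\|_*$ for the least $s$ such that $\E e^{t\zeta}\le e^{t^2s^2/2}$ for all real $t$; this is a norm.

At any level, the boxes can be split into $10^4$ classes so that the local variables attached to the boxes of one class are independent. Hoeffding's inequality in each class gives, for any edge function $f$,
\begin{equation}\label{eq:hoeff}
\|\<f,w_k\>\|_*\le C\mu_k\Big(\sum_{(k+1)\text{-boxes }W}\sup_W|f|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:rare}
For all $k,n\ge1$ we have $\prob(N_k(Q)\ge n)\le\ell_k^{-\eta n}$. Moreover, $w_k$ vanishes on a given $(k+1)$-box with probability at least $1-\ell_{k+1}^{-\eta/2}$.
\end{lemma}

\begin{proof}
At level $0$ the tail bound holds with $\eps_0$ in place of $\ell_0^{-\eta}$. Assume it at all levels $j\le k$.

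\smallskip\noindent{\bf 1.} Consider a set of diameter $C\ell_{j+1}$. The number of its $j$-boxes, multiplied by the base of the tail bound, is at most $\ell_{j+1}^{-\eta/2}$. If its load exceeds $nH$, one of the $10^4$ classes carries at least $200n/\eta$ units. A union bound over the positions of these units gives
\begin{equation}\label{eq:load}
\prob(j\text{-load}>nH)\le10^4\,\ell_{j+1}^{-100n},\qquad n\ge1.
\end{equation}

\smallskip\noindent{\bf 2.} Let $j<k$, $I\in\mathcal I_j$ and $f=\nabla^\perp g_{I,z}$. Then $|f|^2\le2\pi\log M_j+C$, and $|f(e)|\le C/|e-z|$. By \eqref{eq:bk} and \eqref{eq:hoeff},
\[
\|\<g_{I,z},b_j\>\|_*^2\le\Big(\frac{\sigma^2}{2\pi}+C\tau\Big)\log M_j+C .
\]
There are at most $(\log M_j)^C$ sets $I$. Therefore
\[
\E e^{8s_j^\pm(z)}\le1+C(\log M_j)^CM_j^{16\sigma^2/\pi+C\tau}\le M_j^{2-8\eta}.
\]
The variable $s_j^\pm(z)$ depends only on the noise and the hidden set at distances between $200\ell_j$ and $3\ell_{j+1}$ from $z$. These variables are thus independent for different $j$. Those with $j\ge i+2$ are also independent of the event that level $i$ is crowded at $z$. Summing over the highest crowded level $i$ and using \eqref{eq:load},
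\[
\E e^{8S_k^\pm(z)}\le\ell_k^{2-8\eta}\Big(1+\sum_{i\ge0}10^4\,\ell_{i+1}^{-100}(\ell_{i+1}\ell_{i+2})^8\Big)\le2\ell_k^{2-8\eta}.
\]
By Markov's inequality, $S_k^\pm(z)\ge\frac12(1-\eta)\log\ell_k$ has probability at most $2\ell_k^{-2-4\eta}$. Hence, for $k\ge1$,
\begin{equation}\label{eq:inadm}
\prob(v\text{ is not admissible at }W)\le C\ell_{k+1}^2\ell_k^{-2-4\eta}+10^4\ell_{k+1}^{-100}\le\ell_{k+1}^{-2\eta}.
\end{equation}

\smallskip\noindent{\bf 3.} If $v$ is admissible at every box of $7W$, then $v_{k+1}=0$ on $W$. This proves the tail bound at level $k+1$ for $n=1$. (When $k=0$, use $\ell_1^2\eps_0\le\ell_1^{-2}$ instead.) In all cases
\[
\sum_W|v_{k+1}|\le\sum_W|v_k|+9HA^k .
\]
So $N_{k+1}(W)\ge n\ge2$ forces the $k$-load of $W$ to exceed $(n-1)H$, and \eqref{eq:load} completes the induction.

Finally, suppose that $v$ is admissible at every box of $9W$ and that $v_k=0$ on $17W$. By minimality of the chosen hypotheses, $U\cap3W$ is empty, so $w_k=0$ on $W$. These conditions fail with probability at most $C\ell_{k+1}^{-2\eta}+CM_k^2\ell_k^{-\eta}\le\ell_{k+1}^{-\eta/2}$.
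\end{proof}

\subsection*{The stiffness}

Fix a smooth compactly supported $\psi$ with $\int|\nabla\psi|^2=1$, and let $f=\nabla^\perp\psi(\cdot/\ell_k)$. Outside an event of probability $C\ell_k^{-\eta}$, the $\cP$-measurable variable $2\pi\<\psi(\cdot/\ell_k),B-\sum_{j<k}D_j\>$ equals
\[
\<f,Z\>+2\pi\sum_{j<k}\<f,w_j\> .
\]
By \eqref{eq:hoeff}, the last sum has $L^2$ norm at most $C\tau$. Truncating this estimator at a slowly growing level shows that $\E\Var(\<f,Z\>\mid\cP)\le C\tau^2+o(1)$ as $k\to\infty$. Since $J=Z/\sigma^2$,
\[
\Var\big(\E\{\<f,J\>\mid\cP\}\big)\ge\sigma^{-2}-C\tau^2\sigma^{-4}-o(1).
\]
The left side increases if $\cP$ is replaced by the data of a tiling by cells of a fixed side $\ell$. As $f$ is nearly constant on each cell, it then tends to $\K_\ell$. So $\sigma^2\K\ge1-C\tau^2/\sigma^2$. In both regimes of the theorem, $\tau/\sigma$ is as small as we wish.

\subsection*{The correlations}

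Let $L=|x-y|$, and let $f$ be the unit current flow from $x$ to $y$ in $\Z^2$. It is a gradient, and $|f|^2=\pi^{-1}\log L+O(1)$. At distance $d$ from $\{x,y\}$,
\begin{equation}\label{eq:flow}
|f(e)|\le C\min\{1/(1+d),\,L/d^2\}.
\end{equation}
The Gaussian variable $\<f,Z\>$ is independent of $\curl Z$, while $\<\gamma-f,Z\>$ is a function of $\curl Z$. So \eqref{eq:noiseonly} gives the upper bound $C_1(x,y)\le e^{-\sigma^2|f|^2}$.

For the lower bound, let $m=\sum_kw_k$. By Lemma \ref{lem:rare} and Borel--Cantelli, the sum is locally finite and $\curl(X+m)=B-\sum_kD_k$, which is $\cP$-measurable. Write $\gamma-f=\nabla^\perp\psi$, with $\psi$ vanishing at infinity. Cut $\psi$ off smoothly at a large radius to get $\tilde\psi$, and put $\tilde f=\gamma-\nabla^\perp\tilde\psi$. Then $\tilde f$ has finite support, satisfies \eqref{eq:flow}, and tends to $f$ in $\ell^2$ as the radius grows. Since $m$ is integer valued,
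\[
\<\gamma,Z\>-2\pi\<\tilde\psi,\curl(X+m)\>=\<\tilde f,Z\>+\Phi\mod2\pi,\qquad\Phi=2\pi\<\tilde f,m\>.
\]
The field $m$ is independent of $\<f,Z\>$. It therefore suffices to prove, for $\delta<\eta/4$ and uniformly in the cutoff, that
\begin{equation}\label{eq:char}
|\E e^{i\Phi}|\ge cL^{-\delta/2}.
\end{equation}

Split $\Phi$ into terms $2\pi\<\tilde f,w_k1_W\>$, indexed by $k\ge1$ and $(k+1)$-boxes $W$. Call a term \emph{far} if $W$ is at distance at least $1000\ell_{k+1}$ from $\{x,y\}$. Give it \emph{rank} $n$ if $n\ge1$ is the least integer such that the $40\ell_{k+1}$-neighborhood of $W$ lies within distance $2^n$ of $\{x,y\}$. Cap all ranks at $n_*=\lceil\log_2L\rceil+1$.

Let $\Phi_n$ be the sum of the terms of rank at most $n$, and $\Psi_n$ the sum of the far terms of rank $n$. Put $E_n=e^{i\Phi_n}$ and $G_n=e^{i\Psi_n}-1$, and define $r_n$ by
\[
E_n=E_{n-1}+E_{n-1}G_n+r_n .
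\]
By \eqref{eq:hoeff} and \eqref{eq:flow}, $\|G_n\|_2\le C\tau$. A term of rank $n$ that is not far has $\ell_{k+1}\ge c2^n$, and there are boundedly many such terms for each $k$. So Lemma \ref{lem:rare} gives $\|r_n\|_2\le C\ell_1^{-\eta/8}2^{-\eta n/8}$.

The family $(G_j)_{j\ge n}$ is independent of all terms of rank at most $n-2$. Bounding every second factor by $2$, a product of $j$ consecutive $G$'s has $L^2$ norm at most $(C\tau)^{j/2}$. Now substitute the recursion repeatedly into $\E[E_{n-1}G_n]$. With $a_n=\E E_n$, and $a_n=1$ for $n\le0$, we obtain
\[
|a_n-a_{n-1}|\le\sum_{j\ge1}\epsilon^j|a_{n-j-1}|+\sum_{j\ge0}\epsilon^{j+1}2^{-\eta(n-j)/8},
\]
where $\epsilon\to0$ as $\eps_0\to0$. Since $\delta/2<\eta/8$, induction gives $|a_n|\ge2^{-\delta/2}|a_{n-1}|$ once $\epsilon$ is small. Taking $n=n_*$ proves \eqref{eq:char}, and with it Theorem \ref{thm:sharp}. \qed

\appendix

\section{Proof of Theorem \ref{thm:phases}, part 1}

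Small stiffness at one scale is also the route to exponential decay for models without disorder \cite{Ch,Li}. We replace the cluster representation used there by the erasure argument of \cite[Theorem 2]{AMMSS}, applied to blocks.

Tile the plane by cells $\Lambda$ of side $N\ell$, which we call blocks. Attach to their corners independent uniform variables $\varphi\in\frac{2\pi}{n+1}\Z/2\pi\Z$. For each side of a block, take the representative in $(-\pi,\pi]$ of the increment of $\varphi$, and divide it equally among the edges of that side. This defines an edge function $t$ on the grid lines.

We disclose $\cP$ together with the values of $Z+t$ on the grid lines. This is equivalent to disclosing, for each block $\Lambda$, an output $O_\Lambda$ made of two parts: the values of $Z+t$ on its bottom and left sides, and the plaquette data in $\Lambda$ of $Z1_{E(\Lambda)}-t1_{\rm top,right}$. Given $\varphi$, the outputs are independent, and the law of $O_\Lambda$ depends only on the \emph{input} $t|_{\partial\Lambda}$.

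We claim that this law is within $C\sqrt{\K_\ell}+o(1)$ of the law for zero input, in total variation, when $\K_\ell$ is small and $N\to\infty$. The circulation of $t$ around $\Lambda$ is $2\pi k$ with $|k|\le1$. Rescale $\Lambda$ to the unit square. For each site $z\in[1/4,3/4]^2$, take
\[
\alpha_z=k\,d\arg(w-z)+d\psi_z ,
\]
with $\psi_z$ chosen so that the edge function $a_z$ of $\alpha_z$ equals $t$ on $\partial\Lambda$. The required boundary values of $\psi_z$ are continuous, and smooth on each side. Interpolating linearly between opposite sides and subtracting the bilinear interpolant of the corner values gives an extension with bounded $C^2$ norm.

Conditionally on $z$ being hidden, $O_\Lambda=\xi_\Lambda+a_z$. So this conditional law of $O_\Lambda$ is the image of the density $\rho_z$ of \eqref{eq:rho}, with $s=1$. The average of these conditional laws over $z$ is within $o(1)$ of the unconditional law, because the fraction of hidden sites tends to $p$. Summing \eqref{eq:overlap} over all small cells gives, with $D=2+N|z-y|$,
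\[
\log\E\rho_z\rho_y\le C\K_\ell\log\frac{4N}D+C_\ell\frac{\log D}D .
\]
For small $\K_\ell$, averaging over $z$ and $y$ gives $\limsup_N\E\bar\rho^{\,2}\le1+C\K_\ell$. The claim follows.

Since $\K=0$ and there are boundedly many inputs, for any $\eps>0$ we can fix $\ell,N$ so that the output laws have a common component of mass $1-\eps$. The outputs can therefore be generated as follows. Each block is independently \emph{open} with probability $\eps$, and the output of a closed block does not depend on its input.

Declare open, in addition, blocks containing $x$ and $y$ and all their neighbors, and disclose the noise in these blocks. Disclose also which blocks are open, and the inputs of all open blocks. Let $x',y'$ be corners of the blocks of $x,y$. Choose $\gamma$ to go from $x$ to $x'$ inside a block, then to $y'$ along grid lines, and then to $y$ inside a block. Then $e^{in\<\gamma,Z\>}$ is a disclosed quantity times $e^{-in(\varphi_{y'}-\varphi_{x'})}$.

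Suppose that no chain of open blocks sharing corners joins $x'$ to $y'$. Adding $2\pi/(n+1)$ to $\varphi$ on the cluster of $x'$ then preserves its conditional law, so the last factor has conditional mean zero. By \eqref{eq:noiseonly}, $C_n(x,y)$ is at most the probability that such a chain exists. For small $\eps$ this decays exponentially in $|x-y|$. \qed

\section{Proof of Theorem \ref{thm:phases}, part 2}

Let $\iota$ be the quantity to be bounded. For each edge $e$, let $u_e$ be the conditional expectation of $J_e$ given $\cP$ and the noise on the boundary of the box of radius $L$ about the starting point of $e$. It depends only on the variables in that box, and is unchanged if we also condition on everything outside. So $u$ is stationary and centered, and its spectral density matrix $S(k)$ is a trigonometric polynomial of degree at most $CL$.

For an edge deep inside a cell $\Lambda$, we have $\E\{u_e\mid\xi_\Lambda\}=\E\{J_e\mid\xi_\Lambda\}$. Letting $\Lambda$ grow gives $\K\le S_{11}(0)$.

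Adding a finitely supported gradient to $Z$ does not change its plaquette data. Hence $\E\{J\mid\cP\}$ is divergence free, and $\E({\rm div}\,u)^2\le16\iota$. By finite range, the spectral density of ${\rm div}\,u$ is at most $CL^2\iota$. At frequency $(k,0)$ it equals
\[
T(k)=|1-e^{ik}|^2S_{11}(k,0).
\]
Bernstein's inequality for trigonometric polynomials now gives
\[
2\K\le2S_{11}(0)=T''(0)\le CL^2\sup|T|\le CL^4\iota .
\]
Theorem \ref{thm:gap} gives $\K\ge8/\pi$, which completes the proof. \qed

\end{document}
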